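\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Bethe Approximation, Stable Polynomials and Hemispheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bethe approximation $Z_B$ is the estimate of the partition function $Z$ of a factor graph that underlies belief propagation. Straszak and Vishnoi proved that $Z\ge Z_B$ for bipartite normal factor graphs whose local polynomials have no zeros in the upper half-plane. They suggested that other zero-free regions, such as discs, might give bounds as well.

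We determine which lower bound follows from each disc, half-plane or exterior of a disc. The threshold is the size of a hemisphere of the Riemann sphere. A smaller region gives no bound, because it can simulate every factor graph with positive local functions. A region at least as large as a hemisphere, other than the left half-plane, gives
\[
Z\ \ge\ \Big(\frac{2\cos\psi}{1+\cos\psi}\Big)^{\nu} Z_B .
\]
Here $\nu$ is the number of independent cycles, and $\psi$ is the spherical radius of the largest disc that avoids the region and has a diameter on the negative axis. The constant is optimal for factor graphs with oriented edges. It equals $2\sqrt2-2$ for the unit disc and $1-\tan^2(\delta/2)$ for the upper half-plane turned by an angle $\delta$ towards the positive axis, and in these cases it is optimal already for bipartite graphs. Finally, a region gives $Z\ge Z_B$ only if it forces real stability.
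\end{abstract}

\section{Introduction}

Many counting and inference problems ask for the partition function of a factor graph. In practice this number is often estimated by running belief propagation. The fixed points of that algorithm are the stationary points of an optimization problem, the Bethe approximation~\cite{YFW05}. In general its value can be far too large or far too small, so one looks for conditions on the local functions under which it certifies a lower bound.

Two such conditions are well known. One is log-supermodularity~\cite{Ruozzi12}. The other, due to Straszak and Vishnoi~\cite{SV17}, is real stability: the generating polynomial of each local function must not vanish when all its variables lie in the upper half-plane. Their theorem contains the inequalities of Schrijver and Gurvits for permanents~\cite{Schrijver98,Gurvits11}.

In the geometry of polynomials, the upper half-plane can usually be exchanged for any other half-plane or disc by a M\"obius transformation. Straszak and Vishnoi accordingly proposed that stability with respect to a disc, or another condition of this kind, might also lead to nontrivial bounds~\cite[Section 3.3]{SV17}. A change of variables does not settle this, since it can destroy the nonnegativity of the coefficients on which the Bethe approximation depends.

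We answer the question for all circular regions. Apart from the left and right half-planes, every region at least as large as a hemisphere of the Riemann sphere gives a lower bound that loses a constant factor per independent cycle. We compute this factor and construct examples that attain it. The factor graphs covered may mix attractive and repulsive local functions. For a region smaller than a hemisphere, stability can be arranged artificially and implies nothing. It follows that the inequality $Z\ge Z_B$ cannot be extended to any new polynomial by choosing a different circular region.

\section{Factor Graphs and Bethe Approximation}

\subsection{Factor Graphs}

A normal factor graph (NFG) $G$ is a multigraph with a set of factors $F$ and a set of edges $E$. Loops are allowed. Each edge carries a bit, and each factor $v$ has a nonnegative local function $g_v$ of the bits on the edge ends at $v$. The partition function $Z(G)$ is the sum of $\prod_v g_v$ over $\{0,1\}^E$. The \emph{cycle rank} $\nu(G)$ is the number of edges outside a spanning forest.

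Orient the edges, and give $e$ a variable $x_e$ at its tail and a variable $y_e$ at its head. The \emph{local polynomial} $h_v$ is the multi-affine polynomial in the variables at $v$ whose coefficients are the values of $g_v$. Put $P_G=\prod_v h_v$. Summing over the bit on $e$ corresponds to the \emph{contraction}
\[
\Phi_eP=(1+\partial_{x_e}\partial_{y_e})P\,\big|_{x_e=y_e=0},
\]
and contracting all edges turns $P_G$ into $Z(G)$. We regard any multi-affine $P(x,y)$ with nonnegative coefficients as an NFG with a single factor. We call $P$ \emph{positive} if all its $4^{|E|}$ coefficients are positive.

A multi-affine polynomial is a multilinear form in the vectors $(1,x)^\top$, one for each variable $x$. The value $x=\infty$ stands for the vector $(0,1)^\top$. Thus $2\times2$ matrices act on the variables as M\"obius maps. We write $P\circ M$ for the form obtained by applying $M$ to every argument. We also identify a matrix with a bivariate polynomial:
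\[
T=\begin{pmatrix}a&b\\c&d\end{pmatrix},\qquad
T(x,y)=(1,y)\,T\,(1,x)^\top=a+bx+cy+dxy .
\]
Its contraction is $\tr T$, and its spectral radius is denoted by $\rho(T)$.

We will use the following \emph{sign rule} several times. A real multi-affine polynomial with no zero in the open positive orthant has no two coefficients of opposite signs. Indeed, each coefficient is a limit of positive multiples of values on that orthant.

\subsection{Bethe Approximation}

Let $H$ be the binary entropy. The Bethe partition function is defined by
\begin{equation}\label{eq:bethe}
\log Z_B(G)=\max_{\alpha,\beta}\ \sum_{v\in F}\sum_\sigma\alpha_v(\sigma)\log\frac{g_v(\sigma)}{\alpha_v(\sigma)}-\sum_{e\in E}H(\beta_e).
\end{equation}
Here $\beta\in[0,1]^E$, and $\alpha_v$ is a distribution on the inputs of $g_v$ under which each end of an edge $e$ has mean $\beta_e$.

We rely on two known descriptions of $Z_B$. By~\cite[Theorem 3.1 and its proof]{SV17}, the maximum in~\eqref{eq:bethe} for fixed $\beta$ equals
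\begin{equation}\label{eq:poly}
f(\beta)=\inf_{x,y>0}\log\frac{P_G(x,y)}{x^\beta y^\beta}-\sum_eH(\beta_e).
\end{equation}
So $Z_B$ depends only on $P_G$, and we also write $Z_B(P)$. By a theorem of Vontobel~\cite[Theorem 33]{Vontobel13},
\begin{equation}\label{eq:covers}
Z_B(G)=\limsup_{k\to\infty}\big(\mathbb E\,Z(G_k)\big)^{1/k},
\end{equation}
where $G_k$ is the $k$-cover of $G$ given by independent uniform permutations on the edges. Both statements hold with loops. The first is proved one factor at a time. In the second, subdividing a loop by the factor $1+xy$ changes neither side.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $O\in SO(2,\R)$ and both $P$ and $P\circ O$ have nonnegative coefficients, then they have the same $Z_B$.
\item[(b)] Absorbing a factor of degree one into its neighbour preserves $Z$ and $Z_B$.
\item[(c)] Let $h^\flat(x,y)=h(x,1/y)\prod_e y_e$ be obtained from $h$ by complementing the incoming bits. Form $G^\flat$ by replacing each $h_v$ with $h_v^\flat$ and subdividing each edge by the factor $x+y$. Then $G^\flat$ is bipartite and has the same $Z$, $Z_B$ and $\nu$ as $G$.
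\item[(d)] If $G$ is a directed cycle and $T$ is the product of the matrices around it, then $Z(G)=\tr T$ and $Z_B(G)=\rho(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\tr(O^\top TO)=\tr T$, the change in (a) preserves the partition function of every cover. The changes in (b) and (c) also preserve $\mathbb E\,Z(G_k)$ for every $k$. In (d), the average of the permutations is the projection onto symmetric tensors, so $\mathbb E\,Z(G_k)=\sum_{i=0}^k\lambda_1^i\lambda_2^{k-i}$, where $\lambda_1,\lambda_2$ are the eigenvalues of $T$. Now apply~\eqref{eq:covers}.
\end{proof}

\subsection{Related Work}

The proof in~\cite{SV17} contracts one edge at a time, following Anari and Oveis Gharan~\cite{AO17}. The closest work to ours is that of Chertkov, Chernyak and Maximov~\cite{CCM}. They allow loops, describe belief propagation through the rational function that we call $\Lambda$ in Section~\ref{sec:fixed}, and show that the Bethe value is monotone under contraction for bi-stable polynomials. Bi-stability is the case of the upper half-plane in Definition~\ref{def:stable} below. Huang and Vontobel~\cite{HV24} study the Bethe program and the sum-product algorithm for homogeneous real stable factors.

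The behaviour of belief propagation on a single cycle is classical~\cite{Weiss00}. For Ising models, Watanabe~\cite{Watanabe26} decomposes the Bethe error into terms indexed by the edges outside a spanning forest. For permanents, sharp upper bounds on $Z/Z_B$ are known, including their dependence on the girth~\cite{AR19,DJ26}.

That contraction preserves stability in a disc goes back to Asano and Ruelle~\cite{Asano70,Ruelle71}. Wagner~\cite{Wagner04} and Guo, Liao, Lu and Zhang~\cite{GLLZ19} use local zero-free regions to locate the zeros of partition functions. The latter paper also uses orthogonal changes of basis to reach a half-plane, as we do in Section~\ref{sec:fixed}. Such gauge transformations were connected to belief propagation in~\cite{CC06}. We are not aware of an earlier sharp lower bound on $Z/Z_B$ under stability in a disc or a rotated half-plane.

\section{Our Contribution}

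\subsection{Stability in a Circular Region}

Identify $\C\cup\{\infty\}$ with the unit sphere through
\[
s(x)=\frac{(2\Re x,\ 2\Im x,\ 1-|x|^2)}{1+|x|^2}.
\]
A \emph{circular region} is an open spherical cap, that is, an open disc, half-plane or exterior of a disc. Its \emph{radius} always means its angular radius on the sphere. The unit disc and the half-planes bounded by lines through the origin are hemispheres, of radius $\pi/2$. A region of radius at least $\pi/2$ is the union of the hemispheres inside it.

The antipode of $x$ is $-1/\bar x$, and $SO(2,\R)$ acts by rotating the sphere about $\pm i$. We write $D^*$ for the complex conjugate of $D$ and $\cl D$ for its closure. A polynomial is \emph{$D$-stable} if it does not vanish when all its variables lie in $D$.

\begin{definition}\label{def:stable}
An NFG $G$ is \emph{$D$-stable} if, for some orientation, $P_G(x,y)\ne0$ whenever $x\in D^E$ and $y\in(D^*)^E$. It is \emph{strictly $D$-stable} if this holds on the closures.
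\end{definition}

This includes every bipartite NFG with $D$-stable local polynomials: orient all edges from left to right, and note that a real $D$-stable polynomial is $D^*$-stable. If $D=D^*$, it includes every NFG with $D$-stable local polynomials, bipartite or not.

A \emph{negative disc} is a circular region with a diameter contained in $[-\infty,0]$. Equivalently, it is a set
\[
N_S=\{x: S(x,\bar x)<0\},\qquad S=\begin{pmatrix}a&b\\b&d\end{pmatrix},\quad a,b,d\ge0,\quad \det S<0 .
\]
We have $S(x,\bar x)/(1+|x|^2)=\frac{a+d}2+\langle(b,0,\frac{a-d}2),s(x)\rangle$. Hence, if the eigenvalues of $S$ are $p\pm q$ with $q>0$, the radius $r$ of $N_S$ satisfies
\begin{equation}\label{eq:radius}
\cos r=\frac pq,\qquad \frac{\tr S}{\rho(S)}=\frac{2\cos r}{1+\cos r}.
\end{equation}

\begin{definition}
Let $\psi(D)$ be the largest radius of a negative disc disjoint from $D$, or $0$ if there is none. Put
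\[
\kappa(D)=\frac{2\cos\psi(D)}{1+\cos\psi(D)}=1-\tan^2\frac{\psi(D)}2 .
\]
\end{definition}

The largest radius exists by compactness. Note that $\psi(D)=0$ exactly when $\cl D$ contains the negative axis.

\subsection{Lower Bound on the Partition Function}

\begin{theorem}[\textbf{Optimal Lower Bound}]\label{thm:main}
Let $D$ be a circular region of radius at least $\pi/2$, other than the left half-plane. Every $D$-stable NFG satisfies
\[
Z(G)\ \ge\ \kappa(D)^{\nu(G)}\,Z_B(G).
\]
If $\kappa(D)<1$, then for each $\nu\ge1$ equality holds for some $D$-stable NFG of cycle rank $\nu$ with $Z_B>0$.
\end{theorem}

The table lists the main cases. Its last column gives two local polynomials that attain the bound when joined by two parallel edges.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|l}
$D$ & $\psi$ & $\kappa$ & extremal pair\\ \hline
$\Im x>0$ & $0$ & $1$ & $1$, \ $1$\\
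$-\delta<\arg x<\pi-\delta$, \ $0<\delta\le\frac\pi2$ & $\delta$ & $1-\tan^2\frac\delta2$ & $1+(x+y)\cos\delta+xy$, \ $x+y$\\
$|x|<1$ & $\frac\pi4$ & $2\sqrt2-2$ & $2+x+y$, \ $1+xy$
\end{tabular}
\end{center}

The first row is the theorem of~\cite{SV17}. The left half-plane has to be excluded: $1+xy$ and $x+y$ are both stable there, and joining them gives $Z=0$ and $Z_B=1$.

\begin{remark}\label{rem:sharp}
The constant is optimal already among bipartite NFGs with $D$-stable local polynomials if $D$ is a half-plane through the origin or a hemisphere with $D=D^*$. For the other regions our extremal examples use the orientation, and for radius above $\pi/2$ they use loops. We do not claim optimality within the bipartite subclass there.
\end{remark}

\subsection{Limits of the Approach}

The assumption on the radius cannot be weakened. For example, discs $|x|<R$ give the constant $2\sqrt2-2$ at $R=1$ and no positive constant for $R<1$.

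\begin{theorem}[\textbf{Small Regions Give No Bound}]\label{thm:small}
Let $D$ be a circular region of radius less than $\pi/2$. Let $G$ be any NFG whose local functions are positive at the all-zeros and all-ones inputs. By attaching leaves and changing the local functions, one obtains an NFG $G'$ with $D$-stable local polynomials such that $Z(G')=Z(G)$ and $Z_B(G')=Z_B(G)$. In particular, $Z/Z_B$ is arbitrarily small on bipartite NFGs with one cycle and $D$-stable local polynomials.
\end{theorem}

\begin{theorem}[\textbf{Necessity of Real Stability}]\label{thm:unique}
Let $D$ be any circular region. The inequality $Z\ge Z_B$ holds for all bipartite NFGs with $D$-stable local polynomials if and only if every $D$-stable multi-affine polynomial with nonnegative coefficients is real stable.
\end{theorem}

\subsection{Discussion}

The induction in~\cite{AO17,SV17} needs an inequality for the two variables of an edge at \emph{all} positive values of the other variables. Stability in a disc gives no information at large values, so that induction is not available. We instead prove that the global Bethe optimum is attained at messages inside the region. We then contract an edge continuously, along a path on which stability is preserved, so that only such messages are ever used.

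Two questions remain open. One is the best constant for regions that are not circular, such as narrow sectors. The other is whether the exponent $\nu(G)$ can be lowered for graphs whose cycles overlap heavily.

\section{Bethe Approximation via Fixed Points}\label{sec:fixed}

Write $P=A+Bx_e$, where $A$ and $B$ do not depend on $x_e$. The \emph{belief propagation map} of $P$ sets the new value of $y_e$ to $B/A$, and sets the new value of $x_e$ symmetrically, for all $e$ at once. In other words, the new $y_e$ is $-1/z$, where $z$ is the zero of $P$ as a function of $x_e$. Define
\[
\Lambda_P(x,y)=\frac{P(x,y)}{\prod_e(1+x_ey_e)}.
\]
The next lemma is a form of the correspondence in~\cite{YFW05}. We include a proof that covers loops.

\begin{lemma}\label{lem:stationary}
Let $P$ be positive.
\begin{enumerate}
\item[(a)] Let $(x,y)>0$ be a fixed point. Let $\alpha$ be the distribution proportional to the terms of $P(x,y)$, and let $\beta_e=x_ey_e/(1+x_ey_e)$. Then $(\alpha,\beta)$ is feasible in~\eqref{eq:bethe} and has value $\log\Lambda_P(x,y)$.
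\item[(b)] Some fixed point $(x,y)>0$ satisfies $\Lambda_P(x,y)=Z_B(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under $\alpha$, the odds that the tail of $e$ carries a $1$ are $x_eB/A=x_ey_e$. The same holds for the head, so $(\alpha,\beta)$ is feasible. Its value is $\log P-\sum_e(\beta_e\log(x_ey_e)+H(\beta_e))$, and the summand equals $\log(1+x_ey_e)$.

(b) Let $K$ be the largest ratio of two coefficients of $P$, so that $B/A\in[1/K,K]$ at positive points. Let $\beta\in(0,1)^E$ and $o_e=\beta_e/(1-\beta_e)$. As $P$ is positive, the infimum in~\eqref{eq:poly} is attained at a unique point $(x,y)$, which depends smoothly on $\beta$. At that point $x_eB/A=o_e$, and likewise for $y_e$. Therefore
\[
\partial f/\partial\beta_e=\log o_e-\log(x_ey_e)
\]
differs from $-\log o_e$ by at most $2\log K$. Moving each $o_e$ into $[K^{-2},K^2]$ thus does not decrease $f$, and $f$ attains its supremum over the open cube. The boundary gives no larger value, since $f$ is a concave function plus a continuous one. At the maximum $x_ey_e=o_e$, so $(x,y)$ is a fixed point and $f(\beta)=\log\Lambda_P(x,y)$.
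\end{proof}

There may be several positive fixed points. Stability identifies an optimal one.

\begin{lemma}[Location of the Optimum]\label{lem:location}
Let $D_0$ be a hemisphere that contains a positive real number, and let $P$ be a positive, strictly $D_0$-stable NFG. Then $P$ has a fixed point with all coordinates in $D_0\cap(0,\infty)$ at which $\Lambda_P=Z_B(P)$.
\end{lemma}

\begin{proof}
Let $\Omega=D_0^E\times(D_0^*)^E$. At a point of $\cl\Omega$, the zero $z$ of $P$ in the variable $x_e$ lies outside $\cl D_0$. Its antipode lies in $D_0$, so $-1/z\in D_0^*$. The same argument applies to $y_e$. Hence belief propagation maps $\Omega$ holomorphically into a compact subset of $\Omega$.

The Earle--Hamilton theorem~\cite{EH70} says that a holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, and that every orbit converges to it. It applies because $\Omega$ is biholomorphic to a polydisc. Call the fixed point $w$. An orbit that starts at a positive point of $\Omega$ has all later coordinates in $[1/K,K]$, with $K$ as above. So $w$ is positive.

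It remains to show that $w$ is optimal. The real points of $D_0$, which are also those of $D_0^*$, form an open half of the circle $\R\cup\{\infty\}$. Choose $O\in SO(2,\R)$ that maps $(0,\infty)$ onto this arc, and put $\widehat P=P\circ O$. Then $\widehat P$ has no zero with all coordinates in $[0,\infty]$. Its coefficients are therefore nonzero, and they have one sign by the sign rule. Its full contraction is $Z(P)>0$, so $\widehat P$ is positive.

Lemma~\ref{lem:stationary}(b) gives a positive fixed point $\widehat w$ of $\widehat P$ with $\Lambda_{\widehat P}(\widehat w)=Z_B(\widehat P)$. The rotation $O$ commutes with $z\mapsto-1/z$, so $O\widehat w$ is a fixed point of $P$. It lies in $\Omega$, and hence equals $w$. Finally, $\Lambda_P$ is a ratio of two multilinear forms, and the denominator is invariant under $O$. With Lemma~\ref{lem:basic}(a) we obtain
\[
\Lambda_P(w)=\Lambda_{\widehat P}(\widehat w)=Z_B(\widehat P)=Z_B(P).\qedhere
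\]
\end{proof}

\section{Proof of the Lower Bound}

We state three lemmas, deduce the inequality in Theorem~\ref{thm:main} from them, and then prove them.

\subsection{Reduction to One Edge}

\begin{lemma}[One Loop]\label{lem:loop}
Let $D$ have radius at least $\pi/2$. If $T$ has positive entries and $T(x,y)\neq0$ on $D\times D^*$, then $\tr T\ge\kappa(D)\rho(T)$.
\end{lemma}

\begin{lemma}[One Contraction]\label{lem:contract}
Let $D$ have radius at least $\pi/2$, and let $\psi(D)>0$. If $P$ is a positive, strictly $D$-stable NFG, then so is $\Phi_eP$, and
\[
Z_B(\Phi_eP)\ge\kappa(D)\,Z_B(P).
\]
If $P=P_1P_2$, where $x_e$ occurs only in $P_1$ and $y_e$ only in $P_2$, then $Z_B(\Phi_eP)\ge Z_B(P)$.
\end{lemma}

\begin{lemma}[The Case $\psi=0$]\label{lem:zero}
Let $D$ be a circular region with $\psi(D)=0$, other than the left half-plane. Let $h(x,y)$ be multi-affine with nonnegative coefficients, and suppose it does not vanish when the $x$-variables lie in $D$ and the $y$-variables lie in $D^*$. Then $h^\flat$ is real stable.
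\end{lemma}

\begin{proof}[Proof of the inequality in Theorem~\ref{thm:main}]
For $u,\eps>0$ let $M=I+\eps(1,u)^\top(1,u)$. Replacing every $h_v$ by $h_v\circ M$ makes all coefficients positive and decreases none of them. So $Z_B$ does not decrease, while $Z$ tends to its original value as $\eps\to0$. It is therefore enough to prove the inequality after such a replacement.

Suppose that $\psi(D)=0$. By Lemma~\ref{lem:zero}, the bipartite NFG $G^\flat$ has real stable local polynomials. Composing them with $M$ preserves real stability and makes $Z$ nonzero. By~\cite[Theorem 3.2]{SV17}, such an NFG satisfies $Z\ge Z_B$. Lemma~\ref{lem:basic}(c) transfers the inequality to $G$.

Suppose that $\psi(D)>0$, and choose $u>0$ with $-1/u\notin\cl D$. The antipode $u$ then lies in $D$. In the coordinate $z=(x-u)/(1+ux)$, the regions $D$ and $D^*$ are bounded discs that contain $0$, and $M$ is multiplication by a number in $(0,1)$. So $M$ maps each closed region into the open one. Thus $P_G\circ M$ is positive and strictly $D$-stable.

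Contract the edges of a spanning forest first. Each contraction merges two different factors, so by Lemma~\ref{lem:contract} it does not decrease $Z_B$. Each of the remaining $\nu(G)$ contractions multiplies $Z_B$ by at least $\kappa(D)$. What is left is a constant, namely the partition function, and the Bethe value of a constant is that constant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loop}}

\begin{proof}
If $\det T\ge0$, then $\tr T\ge\rho(T)$. Otherwise the eigenvalues of $T$ are $p\pm q$ with $0<p<q$. The matrix $(T+T^\top)/2$ has eigenvalues $p\pm q'$, where $q'^2=q^2+(b-c)^2/4$. Put $\theta=q/q'\in(0,1]$ and
\[
S=(1-\theta)\,pI+\theta\,\frac{T+T^\top}2 .
\]
Then $S$ is symmetric, has positive entries, and has the same eigenvalues as $T$. By~\eqref{eq:radius}, it suffices to show that the negative disc $N_S$ is disjoint from $D$. We show that it is disjoint from each hemisphere $D_0\subseteq D$.

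The construction of $S$ commutes with conjugation by $SO(2,\R)$. Since $T$ and $S$ are real, we may also exchange $D_0$ and $D_0^*$. We may therefore assume that
\[
D_0=\{x:-\delta<\arg x<\pi-\delta\},\qquad 0\le\delta\le\pi/2 .
\]
Let $a,b,c,d$ now denote the entries of the rotated matrix $T$. They still satisfy $a+d>0$ and $bc>ad$.

The case $\delta=0$ cannot occur. Indeed, for $\Im x>0$ the zero $y=-(a+bx)/(c+dx)$ of $T(x,\cdot)$ has imaginary part $(ad-bc)\Im x/|c+dx|^2<0$.

So $\delta>0$, and $D_0$ contains the positive axis. The sign rule gives $a,d\ge0$ and $b,c>0$. The real function
\[
z\mapsto T(z/b,\bar z/c)=a+2\Re z+\frac{d}{bc}|z|^2
\]
has no zero on $D_0$ and is positive at $z=1$. Hence it is nonnegative on the boundary ray $\arg z=\pi-\delta$. That is, $a-2t\cos\delta+dt^2/(bc)\ge0$ for all $t>0$, which gives $ad\ge bc\cos^2\delta$.

Let $a',d'$ be the diagonal entries of $S$, and let $b'>0$ be its off-diagonal entry. The numbers $a',d'$ lie between $a$ and $d$ and have the same sum, so $a'd'\ge ad$. Equality of the determinants gives $b'^2-a'd'=bc-ad>0$. Therefore
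\[
\frac{a'd'}{b'^2}\ge\frac{ad}{bc}\ge\cos^2\delta .
\]
Every $x\in D_0$ has $\Re x>-|x|\cos\delta$, and so
\[
S(x,\bar x)=a'+2b'\Re x+d'|x|^2>2|x|\big(\sqrt{a'd'}-b'\cos\delta\big)\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:contract}}

We first show that an edge can be contracted gradually without losing stability. The assertion $\tr T\neq0$ below is Asano's contraction lemma.

\begin{lemma}\label{lem:path}
Let $D_0$ be a hemisphere, and let $T$ be a complex matrix with $T(x,y)\ne0$ on $\cl D_0\times\cl D_0^*$. Then $\tr T\ne0$, and $T+t(\tr T)I$ has the same property for every $t\ge0$.
\end{lemma}

\begin{proof}
The function $y\mapsto1+yz$ has no zero in $\cl D_0^*$ exactly when $z\in D_0$. So the hypothesis says that $T$, acting on the vectors $(1,x)^\top$, annihilates no point of $\cl D_0$ and maps $\cl D_0$ into $D_0$.

It follows that $T$ has one eigenvector in $D_0$ and another outside $\cl D_0$. For invertible $T$, apply Brouwer's theorem to $T$ on $\cl D_0$ and to $T^{-1}$ on the complement of $D_0$. For singular $T$, take the image and the kernel. Write the two eigenvalues, in this order, as $p+q$ and $p-q$.

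Choose a M\"obius coordinate that puts these eigenvectors at $0$ and $\infty$. Then $D_0$ is a disc $|z-z_0|<R$ that contains $0$, and $T$ is multiplication by $(p-q)/(p+q)$. The hypothesis is therefore equivalent to
\begin{equation}\label{eq:hyperbola}
|p+q|-|p-q|>2|q|\,|z_0|/R .
\end{equation}
In particular $\Re(p\bar q)>0$, so $\tr T=2p\ne0$. Adding $t(\tr T)I$ keeps the eigenvectors and $q$, and replaces $p$ by $\lambda p$ with $\lambda=1+2t$. Now
\[
|\lambda p+q|-|\lambda p-q|=\frac{4\Re(p\bar q)}{|p+q/\lambda|+|p-q/\lambda|}.
\]
The denominator is an even convex function of $1/\lambda$, so it does not increase with $\lambda$. Hence~\eqref{eq:hyperbola} remains true.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Fix a hemisphere $D_0\subseteq D$. Some negative number lies outside $\cl D$, so its antipode is a positive number in $D_0$. Define
\[
P_s=sP+(1-s)(1+x_ey_e)\,\Phi_eP,\qquad 0\le s\le1 .
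\]
Fix the variables other than $x_e,y_e$ in $\cl D$ or $\cl D^*$, as appropriate. Then $P$ becomes a matrix $T$, the polynomial $\Phi_eP$ becomes $\tr T$, and $P_s$ becomes $T_s=sT+(1-s)(\tr T)I$. By Lemma~\ref{lem:path}, $\Phi_eP$ is strictly $D$-stable, and $P_s$ is strictly $D_0$-stable for $s>0$. These polynomials are also positive.

Let $L(s)=\log Z_B(P_s)$. The logarithms of the coefficients $g_s(\sigma)$ of $P_s$ are smooth on $(0,1]$, so~\eqref{eq:bethe} shows that $L$ is locally Lipschitz there. Fix $s\in(0,1)$ at which $L$ is differentiable. Let $w$ be the fixed point of $P_s$ from Lemma~\ref{lem:location}, and let $(\alpha,\beta)$ be the corresponding optimal solution from Lemma~\ref{lem:stationary}(a). This solution is feasible for every $P_{s'}$, so
\[
L(s')\ge L(s)+\sum_\sigma\alpha(\sigma)\log\frac{g_{s'}(\sigma)}{g_s(\sigma)},
\]
with equality at $s'=s$. Comparing derivatives gives $L'(s)=(\partial_sP_s)(w)/P_s(w)$.

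Let $T$ be the matrix obtained by fixing the other variables at $w$. It has positive entries and does not vanish on $D\times D^*$. Lemma~\ref{lem:loop} gives
\[
\tau:=\tr T/\rho(T)\ge\kappa,\qquad\text{where }\kappa=\kappa(D).
\]
The fixed point equation for $x_e$ says that $(1,x_e)^\top$ is an eigenvector of $T_s$, and hence of $T$. It is positive, so its eigenvalue for $T$ is $\rho(T)$. Thus $P(w)=\rho(T)(1+x_ey_e)$, and
\[
L'(s)=\frac{1-\tau}{s+(1-s)\tau}\le\frac{1-\kappa}{s+(1-s)\kappa}.
\]
Integrating from $s$ to $1$ yields $Z_B(P_s)\ge\big(s+(1-s)\kappa\big)Z_B(P)$.

Now let $s\to0$. The objective in~\eqref{eq:bethe} is jointly upper semicontinuous in the coefficients and in $(\alpha,\beta)$, and the feasible set is compact. Hence $Z_B(P_0)\ge\kappa Z_B(P)$. By~\eqref{eq:poly} and Lemma~\ref{lem:basic}(d),
\[
Z_B(P_0)=Z_B(1+x_ey_e)\,Z_B(\Phi_eP)=Z_B(\Phi_eP).
\]
If $P=P_1P_2$ as in the statement, then $T$ always has rank one. So $\tau=1$, and the same argument works with $1$ in place of $\kappa$.
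\end{proof}

\subsection{Proof of Lemma~\ref{lem:zero}}

\begin{proof}
The complement of $\cl D$ is an open disc or half-plane that is disjoint from the ray $(-\infty,0]$. Separating these two convex sets gives an open half-plane $D_0\subseteq D$, bounded by a line through the origin, whose closure contains the ray.

The map $t\mapsto1/\bar t$ preserves every open ray from the origin. Therefore $h^\flat$ is $D_0$-stable, and its diagonal $k(t)=h^\flat(t,\dots,t)$ has no zero on any such ray contained in $D$. If $D_0$ is the upper or lower half-plane, we are done.

Otherwise $D_0$ contains $(-\infty,0)$. The sign rule, applied after negating all variables, shows that the degrees of all monomials of $h^\flat$ have the same parity. So the zeros of $k$ are symmetric under $t\mapsto-t$ as well as $t\mapsto\bar t$. If $D_0$ is not the left half-plane, its images under these symmetries cover $\C\setminus\{0\}$. If $D_0$ is the left half-plane, then $D$ is strictly larger, and the two boundary circles share at most one point. Then $D$ contains an open imaginary half-axis, and the images of this half-axis and of $D_0$ again cover $\C\setminus\{0\}$.

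In both cases $k$ is a monomial. The coefficients of $h^\flat$ are nonnegative, so $h^\flat$ is homogeneous. Multiplying all variables by a common phase takes $D_0$ to the upper half-plane, and hence $h^\flat$ is real stable.
\end{proof}

\section{Proofs of Optimality}

\begin{proof}[Proof of the equality statement in Theorem~\ref{thm:main} and of Remark~\ref{rem:sharp}]
Let $N_S$ be a negative disc of radius $\psi(D)>0$ disjoint from $D$. The equation $S(x,\bar z)=0$ says that $z$ is the reflection of $x$ in the boundary circle of $N_S$. A point $x\in D$ lies outside $\cl N_S$, so its reflection lies in $N_S$ and not in $D$. Thus the NFG with one factor $S$ and one loop is $D$-stable. By Lemma~\ref{lem:basic}(d) and~\eqref{eq:radius}, it has $Z_B=\rho(S)>0$ and $Z=\kappa(D)Z_B$. Take $\nu$ disjoint copies.

If $D$ is a half-plane through the origin, Lemma~\ref{lem:basic}(c) makes this example bipartite with $D$-stable local polynomials. If $D$ is a hemisphere with $D=D^*$, then $1+xy$ is $D$-stable, and we subdivide each loop by this factor.
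\end{proof}

The next proof uses two classical theorems. By P\'olya's theorem~\cite[Section 2.24]{HLP}, if a real polynomial $r$ is positive on $[0,\infty)$ and $u>0$, then $(1+ut)^nr(t)$ has nonnegative coefficients for large $n$. By the Grace--Walsh--Szeg\H{o} theorem~\cite[Section 3.4]{RS}, if $D$ is a convex circular region, then every value of a symmetric multi-affine polynomial on $D^n$ is also taken at a point $(t,\dots,t)$ with $t\in D$.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
The set $\cl D$ contains no two antipodal points. Complementing all bits corresponds to $x\mapsto1/x$, so we may assume that $\infty\notin\cl D$. Then $D$ is a bounded disc. The set $\cl D$ and its antipodal image are closed and disjoint, and neither contains the circle $\R\cup\{\infty\}$. So they miss an open arc of it, and there is $u>0$ with $u,-1/u\notin\cl D$.

For a local polynomial $h(x)$ of $G$, set
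\[
Q(t,x)=\Big(\frac{1+ut}{1+u^2}\Big)^n\Big(h(x)+C(t-u)^2\Big).
\]
On $D$ the polynomial $h$ is bounded, $|t-u|$ is bounded away from zero, and $1+ut\ne0$. So $Q$ is $D$-stable if $C$ is large. Fix such a $C$. Since $h(0)>0$, P\'olya's theorem gives an $n$ for which $Q$ has nonnegative coefficients.

Replace each power $t^j$ in $Q$ by $e_j(t_1,\dots,t_{n+2})/\binom{n+2}j$, where $e_j$ is the elementary symmetric polynomial. The result is multi-affine with nonnegative coefficients, and it is $D$-stable by the Grace--Walsh--Szeg\H{o} theorem. Use it in place of $h$, and attach to each $t_i$ a leaf with the $D$-stable polynomial $1+ut$. Absorbing these leaves sets every $t_i$ equal to $u$, which leaves $Q(u,x)=h(x)$. By Lemma~\ref{lem:basic}(b), doing this at every factor preserves $Z$ and $Z_B$.

For the last assertion, start with the factors $1+\eps(x+y)+xy$ and $\eps+x+y+\eps xy$ joined by two edges. They have $Z=4\eps$ and $Z_B=(1+\eps)^2$. Attaching leaves preserves bipartiteness and cycle rank.
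\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
The condition is sufficient by~\cite[Theorem 3.2]{SV17}. Conversely, suppose that $Z\ge Z_B$ always holds. Then $D$ is not the left half-plane, by the example after Theorem~\ref{thm:main}.

Assume that $-u\notin\cl D$ for some $u>0$. For small $\eps>0$, the polynomials $T_\pm(x,y)=(u+x)(u+y)\pm\eps$ are positive and $D$-stable, and their matrices have determinants $\pm\eps$. The positive matrix $T_+T_-$ therefore has a negative eigenvalue. Joining the two factors by two edges gives
\[
Z=\tr(T_+T_-)<\rho(T_+T_-)=Z_B,
\]
a contradiction. Hence $\psi(D)=0$. Lemma~\ref{lem:zero}, applied with no $y$-variables, finishes the proof.
\end{proof}

\appendix
\section{Example (Subgraphs with Degree Weights)}

Suppose that a vertex $v$ of degree $d$ gives weight $w_{v,j}\ge0$ to the subgraphs in which it has degree $j$. By the Grace--Walsh--Szeg\H{o} theorem, $h_v$ is stable in a convex circular region exactly when
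\[
k_v(t)=\sum_{j=0}^d\binom dj w_{v,j}\,t^j
\]
has no root there. So the hypothesis of Theorem~\ref{thm:main} can be read off from univariate polynomials.

If the graph is bipartite and every nonzero root of every $k_v$ lies within an angle $\delta<\pi/2$ of the negative axis, then $Z\ge(1-\tan^2\frac\delta2)^\nu Z_B$. For instance, the attractive weights $(1,\frac23,\frac23,1)$ give $k_v=(1+t)(1+t+t^2)$, for which $\delta=\pi/3$. They may be combined freely with repulsive constraints that prescribe the degree exactly, for which $k_v$ is a monomial. Neither~\cite{Ruozzi12} nor~\cite{SV17} covers such a mixture, and Theorem~\ref{thm:main} gives $Z\ge(2/3)^\nu Z_B$.

If the graph is arbitrary and every root has real part at most $-R<0$, take $D=\{\Re x>-R\}$. The largest negative disc that avoids $D$ is $\{\Re x<-R\}$, so $\cos\psi=R/\sqrt{1+R^2}$ and
\[
Z\ \ge\ \Big(\frac{2R}{R+\sqrt{1+R^2}}\Big)^{\nu}Z_B .
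\]

\end{document}
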